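# The minimum cost of a fixed-width confidence interval in covariate-adjusted response-adaptive trials

Claude

*Autonomous unpublished manuscript*

Running headline: Minimum cost of sequential estimation in CARA trials

## Abstract

A covariate-adjusted response-adaptive (CARA) trial that estimates a treatment effect to a prescribed precision needs an allocation rule, a stopping rule and an estimator. We minimize the expected cost over all three, up to a bounded term. The cost may be the sample size alone, or may include a charge for failures or inferior allocations. We consider a scalar contrast of $K$ treatments, canonical generalized linear models with a compact parameter set, and bounded continuous covariates with a known smooth density. On regular parameter regions, where in particular the optimal allocation has transversal boundaries, the least expected cost of an interval with half-width $\delta$ and coverage at least $1-\alpha$ is
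$$C_\alpha^2\lambda(\theta)\,\delta^{-2}+\kappa(\theta)\log\delta^{-2}+O(1).$$
Here $C_\alpha$ is a normal quantile, $\lambda$ is given by a convex program, and $\kappa$ is an integral over the allocation boundaries. The lower bound holds for every procedure after averaging over $\theta$ with a smooth weight. One procedure attains it uniformly on a given compact regular set, with guaranteed coverage on the whole parameter set. We give logistic and normal examples with $\kappa>0$. In these examples the classical bounded cost of not knowing the parameters cannot be achieved by any design.

## 1. Introduction

Each subject in a clinical trial supplies information and bears a risk, and both depend on the subject's covariates and treatment. A CARA design uses earlier responses, together with the covariates of the new subject, to weigh one against the other. Zhang, Hu, Cheung and Chan (2007) developed the asymptotic theory of such designs. Compromises between ethics and efficiency were proposed by Bandyopadhyay, Biswas and Bhattacharya (2007), Baldi Antognini and Zagoraiou (2012), and Hu, Zhu and Hu (2015), among others.

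Chang and Park (2011) added a stopping rule. Their aim was to reach a prescribed precision with as few subjects as possible while favoring the better treatment. They proved asymptotic consistency and efficiency in the sense of Chow and Robbins (1965). Their benchmark, however, is the sample size needed under the *same* allocation function. This leaves open how small the cost can be when the design is also free, and how much of that cost is due to not knowing the parameters.

Without covariates, such questions have classical answers. Stein and Wald (1947) gave the sequential lower bound for a normal mean with known variance. Simons (1968) showed that an unknown variance costs only a bounded number of observations, however narrow the interval. Woodroofe (1986) obtained an asymptotic lower bound for that problem. Two-treatment problems were studied by Robbins, Simons and Starr (1967) and, with ethical costs, by Woodroofe and Hardwick (1990).

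With continuous covariates, the closest results concern other criteria. Pronzato and Wang (2021) proved first-order optimality of threshold rules for selecting design points from a stream. Li and Simchi-Levi (2026) found second-order rates for unbiased semiparametric estimation at a fixed sample size. Bandit problems with covariates go back to Woodroofe (1979), and Goldenshluger and Zeevi (2009, 2013) showed that locating a decision boundary causes regret of logarithmic order. None of these works involves a coverage constraint and a stopping rule.

In this paper we determine the minimum expected cost up to $O(1)$ for a scalar contrast, under the assumptions of Section 2. The optimal design ranks the treatments by an index, namely the value of the information supplied minus the cost. The boundaries between the resulting treatment regions depend on the unknown parameter. We show that learning them costs $\kappa\log\delta^{-2}$, and that no later allocation, stopping rule or estimator recovers this loss. Since one subject changes the coverage by an amount of order $\delta^2$, the proof must control coverage to that order for arbitrary adaptive procedures.

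Section 2 states the lower bound and gives a procedure that attains it. Section 3 applies the results to logistic and normal models, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Minimum Cost of Estimating a Treatment Effect

Subjects have independent covariates $z_1,z_2,\ldots$ with a known positive smooth density $f$ on a compact box $\mathcal Z$. "Smooth" means $C^\infty$ on a neighborhood of the set concerned. The regressor $\xi=\xi(z)\in\mathbb R^p$ has linearly independent polynomial components, for example $\xi=(1,z')'$.

Subject $i$ receives a treatment $A_i\in\{1,\ldots,K\}$, where $K\ge2$. Given the past, $z_i$ and $A_i=k$, the response $Y_i$ has density
$$\exp\{y\,\xi_i'\theta_k-\psi(\xi_i'\theta_k)\}$$
with respect to a fixed measure. The function $\psi$ is finite on $\mathbb R$, and we write $\mu=\psi'$ and $v=\psi''>0$. This covers logistic and Poisson responses, and normal responses with known variance.

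The parameter $\theta=(\theta_1',\ldots,\theta_K')'$ lies in a compact convex set $\Theta\subset\mathbb R^{Kp}$. We estimate $\gamma=h'\theta$, where each of the $K$ blocks of $h$ is nonzero.

A *procedure* consists of an allocation rule, an almost surely finite stopping time $\tau$, and an estimator $\hat\gamma$. All three may be randomized and may depend on $\delta$. The assignment $A_i$ may depend in any way on $z_i$ and on the history $\mathcal F_{i-1}$ of the earlier subjects. The decision to enroll subject $i$ is made before $z_i$ is seen. A procedure is *valid* on a set of parameters if
$$P_\theta(|\hat\gamma-\gamma|\le\delta)\ge1-\alpha$$
throughout that set. We fix $\alpha\in(0,1)$ and put $C_\alpha=\Phi^{-1}(1-\alpha/2)$.

Giving treatment $k$ to a subject with covariate $z$ costs $c_k(z,\theta)$, a positive continuous function. The total cost is
$$\mathcal C=\sum_{i\le\tau}c_{A_i}(z_i,\theta).$$
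The choice $c_k\equiv1$ gives the sample size. Ethics can be included through
$$c_k(z,\theta)=1+\omega\{\max_l\mu(\xi'\theta_l)-\mu(\xi'\theta_k)\},\qquad\omega\ge0.\tag{1}$$

Let $J_k(z,\theta)$ be the information from one subject on treatment $k$. It has $v(\xi'\theta_k)\xi\xi'$ in its $k$th diagonal block and zeros elsewhere. Writing $E_z$ for integration against $f$, define
$$\Gamma(b,\theta)=E_z\max_k\{b'J_k(z,\theta)b-c_k(z,\theta)\}.$$
This function is convex in $b$, negative at $b=0$, and tends to infinity with $|b|$. Let $b(\theta)$ maximize $h'b$ subject to $\Gamma(b,\theta)\le0$, and put
$$\lambda(\theta)=(h'b)^2,\qquad g(\theta)=\frac b{h'b},\qquad s_k(z,\theta)=\lambda\,g'J_k(z,\theta)g-c_k(z,\theta).\tag{2}$$
We call $s_k$ the *index* of treatment $k$. Let $k(z,\theta)$ be a treatment with the largest index.

An interior point $\theta$ of $\Theta$ is *regular* if the following conditions hold for some maximizer $b$.

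- **(C1)** Near $\theta$, the differences $c_k-c_l$ are smooth in $(z,\theta)$, and $E_zc_1$ is smooth in $\theta$.
- **(C2)** For each $z\in\mathcal Z$, let $k_0,\ldots,k_r$ be the treatments with the largest index. The vectors $\nabla_z(s_{k_j}-s_{k_0})$, $1\le j\le r$, together with the normals of the facets of $\mathcal Z$ containing $z$, are linearly independent.
- **(C3)** For some $k$, the function $z\mapsto\xi'\theta_k$ is not constant.

For a scalar covariate, (C2) says that the largest index is tied only at simple interior crossings of two indices. Let $\mathcal O$ be the set of regular points. By Lemma 1, $\mathcal O$ is open and $b$ is unique and smooth on it. Moreover, the matrix
$$M(\theta)=E_zJ_{k(z,\theta)}(z,\theta)$$
is positive definite and satisfies $Mg=ah$, where $a(\theta)=g'Mg$.

The meaning of $\lambda$ follows from a duality argument of the kind introduced by Elfving (1952). Suppose that a fixed allocation function has mean information $M_\pi>0$ and mean cost $c_\pi$. Then $b'M_\pi b-c_\pi\le\Gamma(b,\theta)=0$, so the Cauchy–Schwarz inequality gives
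$$c_\pi\,h'M_\pi^{-1}h\ge\lambda.$$
Equality holds for the rule $k(\cdot,\theta)$. Thus $C_\alpha^2\lambda\delta^{-2}$ is the cost obtained by planning the best trial at the true parameter, using the normal approximation.

Let $\partial_{kl}$ be the surface on which exactly the treatments $k$ and $l$ share the largest index. Put $D_{kl}=\nabla_\theta(s_k-s_l)$, where the derivative also acts on $b(\theta)$, and define
$$\kappa(\theta)=\frac12\sum_{k<l}\int_{\partial_{kl}}\frac{D_{kl}'M^{-1}D_{kl}}{|\nabla_z(s_k-s_l)|}\,f\,dS.\tag{3}$$
For a scalar covariate, the surface measure $dS$ is counting measure.

A *smooth weight* is a probability density $w=\varphi^2$, where $\varphi$ is smooth and has compact support in $\mathcal O$.

**Theorem 1.** *Let $w$ be a smooth weight. There are constants $C,c>0$ such that the following statements hold for every $\delta\in(0,1]$ and every procedure that is valid on the support of $w$.*

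*(i) The expected cost satisfies*
$$\int E_\theta\mathcal C\;w\,d\theta\ \ge\ \int\{C_\alpha^2\lambda\,\delta^{-2}+\kappa\log\delta^{-2}\}\,w\,d\theta-C.$$

*(ii) If all allocation probabilities after the first $n_0$ subjects are at least $\pi_0$, then*
$$\int E_\theta\mathcal C\;w\,d\theta\ \ge\ \Big(C_\alpha^2\int\lambda w\,d\theta+c\pi_0\Big)\delta^{-2}-C(1+n_0).$$

The theorem does not require the allocation proportions to converge, or the estimator to be unbiased or asymptotically normal. Part (ii) applies to the designs of Zhang et al. (2007) and Chang and Park (2011) whenever the allocation function is positive and jointly continuous. These designs miss the minimum already in the leading term.

### 2.1 A procedure that attains the bound

Fix a compact set $\Theta_0\subset\mathcal O$ and a tuning parameter $\sigma\ge0$. Choose compact sets $\Theta_1,\Theta_2,\Theta_3\subset\mathcal O$ with $\Theta_j$ contained in the interior of $\Theta_{j+1}$ for $j=0,1,2$. Let $\hat\theta_i$ be a maximum likelihood estimator over $\Theta$ from the first $i$ subjects, and let $I_n(t)=\sum_{i\le n}J_{A_i}(z_i,t)$. Put
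$$T=C_\alpha^2\delta^{-2}+C_0,\qquad m=\lfloor\epsilon_*\delta^{-2}\rfloor.$$
Here $\epsilon_*>0$ is chosen so that $\epsilon_*\,g(t)'J_k(z,t)g(t)\le C_\alpha^2/2$ for all $k$, $z$ and $t\in\Theta_3$.

*Adaptive stage.* Randomize the first subject equally among the treatments. For $1\le i<m$, draw an independent standard normal vector $\zeta_i$ and set
$$\vartheta_i=\hat\theta_i+\sigma\{iM(\hat\theta_i)\}^{-1/2}\zeta_i$$
if $\hat\theta_i\in\Theta_3$. Otherwise set $\vartheta_i=\hat\theta_i$. Subject $i+1$ receives treatment $k(z_{i+1},\vartheta_i)$ if $\vartheta_i\in\Theta_3$, and is randomized equally if not.

*Final stage.* Put $t=\hat\theta_m$. If $t\in\Theta_1$, let
$$\hat Q=g(t)'I_m(t)g(t),\qquad n_2=\lceil(T-\hat Q)/a(t)\rceil.$$
Allocate $n_2$ further subjects by the rule $k(\cdot,t)$, stop, and report
$$\hat\gamma=h't+\frac1T\sum_{i=m+1}^{m+n_2}\xi_i'g_{A_i}(t)\{Y_i-\mu(\xi_i't_{A_i})\},\tag{4}$$
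where the subscripts on $g$ and $t$ denote blocks.

*Safeguard.* If $t\notin\Theta_1$, randomize $\lceil C_1\delta^{-2}\rceil$ new subjects equally, and use their maximum likelihood estimator of $\gamma$. If $\delta$ exceeds a threshold $\delta_0$, use the safeguard from the start.

Completing a sequential experiment with one batch is a device of Hall (1983). The perturbation of $\hat\theta_i$ is a form of Thompson's (1933) randomization.

**Theorem 2.** *The constants $C_0$, $C_1$ and $\delta_0$ can be chosen so that the following statements hold for $\delta\in(0,1]$.*

*(i) The procedure is valid on all of $\Theta$, and $\tau\le C\delta^{-2}$ for a constant $C$.*

*(ii) Uniformly in $\theta\in\Theta_0$,*
$$E_\theta\mathcal C=C_\alpha^2\lambda(\theta)\,\delta^{-2}+(1+\sigma^2)\,\kappa(\theta)\log\delta^{-2}+O(1).$$

Take $\sigma=0$ and let $\Theta_0$ contain the support of $w$. The two theorems then give
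$$\inf\int E_\theta\mathcal C\;w\,d\theta=\int\{C_\alpha^2\lambda\,\delta^{-2}+\kappa\log\delta^{-2}\}\,w\,d\theta+O(1),\tag{5}$$
where the infimum is over all procedures valid on $\Theta$.

Next let $V$ be a nonempty open set with compact closure in $\mathcal O$. Concentrating $w$ where $\kappa$ is close to its supremum over $V$ gives
$$\inf\,\sup_{\theta\in V}\{E_\theta\mathcal C-C_\alpha^2\lambda(\theta)\delta^{-2}\}=\{\sup_V\kappa+o(1)\}\log\delta^{-2}.\tag{6}$$
Together with Theorem 2, this shows that a uniformly bounded excess cost is attainable on $V$ if and only if $\kappa$ vanishes on $V$.

**Remark 1.** Chang and Park (2011) experimented with an allocation probability whose scale is proportional to a standard error, and discussed the choice of their tuning parameter $T_0$. The parameter $\sigma$ plays the corresponding role for the index. Randomizing on this shrinking scale adds $\sigma^2\kappa\log\delta^{-2}+O(1)$ to the cost. Keeping all allocation probabilities above a positive constant adds a term of order at least $\delta^{-2}$.

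## 3. Examples

Suppose that $K=2$, that $z$ is scalar, and that the optimal rule has a single cut point $z^*(\theta)$. Implicit differentiation turns (3) into
$$\kappa=\tfrac12f(z^*)\,|\partial_z(s_1-s_2)(z^*)|\;(\nabla z^*)'M^{-1}\nabla z^*.\tag{7}$$
Hence $\kappa>0$ exactly when $\nabla z^*\ne0$.

### 3.1 Application to Logistic Models

First take the cost to be the sample size. Let $\xi=z$ range over an interval in $(0,\infty)$, let $\gamma=\theta_1-\theta_2$, and consider an interior parameter with $\theta_1>\theta_2>0$.

Since $v'(u)/v(u)=-\tanh(u/2)$, the ratio $v(\theta_1z)/v(\theta_2z)$ has a negative derivative. Thus $s_1-s_2$ has at most one zero, and any zero is simple. The Lagrange condition $Mb\propto h$ forces both treatments to be used, so there is an interior zero $z^*$ and $\theta$ is regular. The same condition gives
$$\frac{v(\theta_1z^*)^{1/2}}{\int_{z<z^*}v(\theta_1z)z^2f\,dz}=\frac{v(\theta_2z^*)^{1/2}}{\int_{z>z^*}v(\theta_2z)z^2f\,dz}.$$
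Suppose that $\partial z^*/\partial\theta_2=0$. Logarithmic differentiation would then make $\frac12z^*\tanh(\theta_2z^*/2)$ a weighted average of $z\tanh(\theta_2z/2)$ over $z>z^*$, which is impossible. Hence $\kappa>0$ at every such parameter. The excess sample size is therefore unbounded even without an ethical charge.

Next take $\xi=(1,z)'$ and the cost (1). Consider a small closed ball of interior parameters for which the slopes differ and the response curves cross inside $\mathcal Z$. This is the interaction that motivated Chang and Park (2011).

Let $M_0>0$ be the mean information when every subject receives the better treatment. Then $\Gamma(b,\theta)\ge b'M_0b-1$, so $b(\theta)$ is bounded uniformly in $\omega$. As $\omega\to\infty$, the function $(s_1-s_2)/\omega$ therefore converges to $\mu(\xi'\theta_1)-\mu(\xi'\theta_2)$ in $C^1(\mathcal Z)$, uniformly on the ball. For large $\omega$, all points of the ball are regular and $z^*$ is uniformly close to the crossing point. It follows that $z^*$ is not constant, so $\kappa>0$ on a nonempty open subset.

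### 3.2 Application to a Normal Model

Let the responses have unit variance, let $\xi=(1,z)'$ with $z$ uniform on $[-1,1]$, and let $\gamma$ be the difference of the intercepts. Use the cost (1) with $\omega>12$. Consider an interior parameter with equal intercepts and slopes $1$ and $-1$.

For $b_1=(2,-3)'$ and $b_2=(-2,-3)'$, direct calculation gives
$$s_1-s_2=(2\omega-24)z,\qquad\Gamma=0,\qquad Mb=h/4.$$
Thus $b$ is optimal, $\theta$ is regular and $\lambda=16$.

A rule that cuts at $x$ has variance factor
$$\sum_\pm\Big\{\frac2{1\mp x}+\frac{6(1\pm x)^2}{(1\mp x)^3}\Big\}=16+160x^2+O(x^4).$$
If the lines cross at $x_0$ and their slopes differ by $d>0$, its mean cost is $1+\omega d(x-x_0)^2/4$. Minimizing the product near $(x_0,d)=(0,2)$ gives $z^*=\omega x_0/(\omega+20)$ to first order. Since $(\nabla x_0)'M^{-1}\nabla x_0=4$, formula (7) yields
$$\kappa=\frac{2\omega^2(\omega-12)}{(\omega+20)^2}.$$
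For $\omega=20$, the optimal procedure costs $16C_\alpha^2\delta^{-2}+8\log(1/\delta)+O(1)$ at this parameter. The leading term under equal randomization is $44C_\alpha^2\delta^{-2}$.

## 4. Discussion

In a two-sample problem, an early surplus of observations on one treatment can be corrected later. With continuous covariates, a subject placed on the wrong side of an allocation boundary causes a loss that cannot be undone. The cost identity (A.1) below makes this exact. The smallest achievable expected loss for subject $i$ is about $\kappa/i$, and these losses add up to the logarithmic term.

The results have several restrictions. They concern one contrast, not a confidence ellipsoid for several. The covariate density is taken as known. Theorem 1 remains a lower bound when it is unknown, but we do not claim that the coefficient is then sharp. Condition (C2) can fail, for instance for two identical treatments with equal costs and $h_1=-h_2$. At such points Theorem 2 gives validity and a cost of order $\delta^{-2}$, but not optimality. Finally, the constants in Theorem 2 are shown to exist and have not been evaluated, so practical use would require calibration.

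## Appendix A

Put $N=\delta^{-2}$. Let $L_n$ be the likelihood of the first $n$ subjects. Let $U_n$ and $I_n$ be the score and information at the true parameter, and put $Q_n=g'I_ng$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.** *(i) The set $\mathcal O$ is open. On it, $b$ is unique and smooth, $M>0$, and $Mg=ah$.*

*(ii) If the functions $F_k$ are smooth, then so is $E_zF_{k(z,t)}(z,t,\theta)$ for $t\in\mathcal O$.*

*(iii) Uniformly for $\theta$ in compact subsets of $\mathcal O$, the gap between the two largest indices is at most $u$ with probability $O(u)$. Moreover, as $t\to\theta$,*
$$\ell(t,\theta):=E_z\{\max_ks_k(z,\theta)-s_{k(z,t)}(z,\theta)\}=\tfrac12(t-\theta)'H(\theta)(t-\theta)+O(|t-\theta|^3),$$
*where $H$ is smooth and $\kappa=\frac12\operatorname{tr}(HM^{-1})$.*

**Proof of Lemma 1.** First regard $(b,\theta)$ as free variables near a pair satisfying (C1) and (C2). Near any $z$, the tied index differences and the active facet coordinates can be completed to a coordinate system that depends smoothly on $(b,\theta)$. In such coordinates, the region of a given treatment is empty or is defined by fixed sign constraints. A partition of unity shows that integrals of smooth functions over these regions are smooth in $(b,\theta)$. It also gives the bound on the gap.

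Thus $\Gamma$ is smooth near the pair. Ties have probability zero, so $\nabla_b\Gamma=2Mb$. The Lagrange condition is $Mb=\rho h$ with $\rho>0$. Since every block of $h$ is nonzero, every treatment region has positive measure. A nonzero polynomial vanishes only on a null set, and hence $M>0$.

Keeping the regions fixed while changing $b$ gives
$$\Gamma(b+e,\theta)\ge\Gamma(b,\theta)+2e'Mb+e'Me.$$
The maximizer is therefore unique, and the Hessian of $\Gamma$ in $b$ is positive definite. The implicit function theorem applies to the equations $\nabla_b\Gamma=2\rho h$ and $\Gamma=0$. By convexity, its solutions are maximizers. Conditions (C1)–(C3) persist under small perturbations. This proves (i) and (ii), and shows that $\ell$ is smooth.

It remains to compute the Hessian of $\ell$. Near $\partial_{kl}$, use $u=(s_k-s_l)(z,\theta)$ as a coordinate. The rules for $t$ and $\theta$ disagree when $u$ lies between $0$ and $-D_{kl}'(t-\theta)+O(|t-\theta|^2)$, and the loss there is $|u|$. Points within $O(|t-\theta|)$ of a triple tie, or of a tie on a facet, have measure $O(|t-\theta|^2)$ and contribute $O(|t-\theta|^3)$. Integration in $u$ gives
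$$H=\sum_{k<l}\int_{\partial_{kl}}\frac{D_{kl}D_{kl}'}{|\nabla_z(s_k-s_l)|}f\,dS.$$
Surface formulas of this type are familiar from Kim and Pollard (1990). ∎

Write $s^*=\max_ks_k$, and define
$$r_i=s^*(z_i,\theta)-s_{A_i}(z_i,\theta)\ge0,\qquad R_n=\sum_{i\le n}r_i.$$
By (2), the cost of subject $i$ equals $\lambda(Q_i-Q_{i-1})+r_i-s^*(z_i,\theta)$. Also $E_zs^*=\Gamma(b,\theta)=0$. If $E_\theta\tau<\infty$, Wald's identity therefore gives
$$E_\theta\mathcal C=\lambda E_\theta Q_\tau+E_\theta R_\tau.\tag{A.1}$$

### A.1 The lower bound

Following Stein and Wald (1947), we bound the coverage through an auxiliary Bayes problem. The function $\Psi(y)=2\Phi(\sqrt y)-1$ is strictly concave. Put
$$\beta=1/\Psi'(C_\alpha^2),\qquad\beta_0=\beta(1-\alpha)-C_\alpha^2.$$
The tangent at $C_\alpha^2$ shows that $\beta_0>0$ and
$$\beta\Psi(y)\le y+\beta_0\qquad(y\ge0).\tag{A.2}$$
The next lemma extends (A.2) to nearly normal densities, with an error that is quadratic in the perturbation.

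**Lemma 2.** *There is $\eta_0>0$, depending only on $\alpha$, such that for every $B$ there are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\mathcal J=[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$. Suppose that $l\in C^4(\mathcal J)$ and $|l^{(j)}|\le B\varepsilon^{j-2}$ for $j=2,3,4$. Then*
$$\beta\int_{-1}^1e^l\le\int_{\mathcal J}\{\max(\beta_0-l'',\beta_0/2)+C\varepsilon^2\}\,e^l.$$
*If also $-l''(0)\le\eta_0$, the left side is at most $(\beta_0/4)\int_{\mathcal J}e^l$.*

**Proof of Lemma 2.** Write $d=l'(0)$ and $y=-l''(0)$. On any fixed bounded interval,
$$l(x)=l(0)+dx-yx^2/2+O(\varepsilon).$$
Put $x_0=1+8\beta/\beta_0$ and $\eta_0=x_0^{-2}$.

Suppose first that $y\le\eta_0$. Every value of $\cosh(dx)e^{-yx^2/2}$ on $[1,x_0]$ is at least $e^{-1/2}$ times every value on $[0,1]$. For small $\varepsilon$ this gives
$$\int_{\mathcal J}e^l\ge\tfrac12(x_0-1)\int_{-1}^1e^l,$$
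which proves both assertions in this case.

Now let $\eta_0<y\le B$. Then $\int_{-2}^2e^l\ge c\cosh(d)\int_{-1}^1e^l$. This proves the first assertion when $|d|$ exceeds a constant. We may therefore restrict $(d,y)$ to a compact set with $y\ge\eta_0$.

Let $X$ be normal with mean $d/y$, variance $1/y$ and density $f_X$. Put $k=l'''(0)=O(\varepsilon)$. On $\mathcal J$, for some $A>0$,
$$e^{l(x)}=Af_X(x)\{1+kx^3/6+O(\varepsilon^2(1+x^6))\},\qquad-l''(x)=y-kx+O(\varepsilon^2x^2).$$
The normal tails outside $\mathcal J$ are smaller than any power of $\varepsilon$. Hence
$$\int_{\mathcal J}(\beta_0-l''-\beta1_{[-1,1]})e^l=A\{F_0+kF_1+O(\varepsilon^2)\},$$
where
$$F_0=\beta_0+y-\beta P(|X|\le1),\qquad F_1=E\big[-X+(\beta_0+y-\beta1\{|X|\le1\})X^3/6\big].$$
By (A.2), $F_0\ge\beta\{\Psi(y)-P(|X|\le1)\}\ge cd^2$ on the compact set. The function $F_1$ is smooth and odd in $d$, so $|F_1|\le C|d|$. It follows that $F_0+kF_1\ge-C\varepsilon^2$. Since $A\le2\int_{\mathcal J}e^l$, the proof is complete. ∎

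Let $\bar P$ and $\bar E$ refer to the joint law in which $\theta$ has density $w$. Put $\bar\lambda=\bar E\lambda$ and $\bar\kappa=\bar E\kappa$.

**Lemma 3.** *There are $\eta,C>0$ with the following property. Take any procedure valid on the support of $w$, and continue its allocation beyond $\tau$ by any rule. Then, with $n=\lfloor\eta N\rfloor$,*
$$\bar E\mathcal C\ge C_\alpha^2\bar\lambda N+\bar ER_n-C.$$

**Proof of Lemma 3.** Since $h'g=1$, each point of $\mathcal O$ has a neighborhood with coordinates $(\gamma,u)$ such that $\gamma=h'\theta$ and $\partial\theta/\partial\gamma=g(\theta)$. Using smooth functions whose squares form a partition of unity, we may assume that $w$ is supported in one such neighborhood. Then
$$\lambda w\,d\theta=W(\gamma,u)^2\,d\gamma\,du,$$
where $W$ is smooth and compactly supported. Write $\tilde EX=\bar E(\lambda X)$, and let $\tilde P$ be the corresponding measure. Note that $\tilde EW^{-2}<\infty$.

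The costs are bounded below and the $r_i$ are bounded above. We may therefore assume that $\bar E\tau\le CN$, since otherwise the assertion is immediate.

*Step 1: observed information along the curves.* Define
$$j=-\delta^2\partial_\gamma^2\log L_\tau=\delta^2\{Q_\tau-(\partial_\gamma g)'U_\tau\},\qquad G=\max(j+\beta_0,\beta_0/2).$$
Optional stopping gives $E_\theta U_\tau=0$ and $E_\theta|U_\tau|^2\le CE_\theta\tau$. Since $Q_\tau\ge0$, we have $G-j-\beta_0\le C(j-\delta^2Q_\tau)^2$. Therefore
$$\tilde EG\le\delta^2\bar E(\lambda Q_\tau)+\beta_0\bar\lambda+C\delta^2.\tag{A.3}$$

Let $Z=\sum_{i\le\tau}(1+|Y_i|)$. Partition the possible data sets into
$$D_1=\{Z\le\eta_1N\},\qquad D_2=\{\eta_1N<Z\le B_1N\},\qquad D_3=\{Z>B_1N\}.$$
Here $\eta_1$ is a small constant and $B_1$ is a large constant, chosen below in that order. Let $\mathcal E=\{|\hat\gamma-\gamma|\le\delta\}$.

*Step 2: small and moderate samples.* Fix $u$ and a data set in $D_1\cup D_2$. Put $\rho=|W(\hat\gamma,u)|$ and $\varepsilon=\delta/\rho$. Since $W$ is bounded, $\delta\le C\varepsilon$.

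Suppose that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is small. For $|x|\le\varepsilon^{-1/4}$, the value $|W(\hat\gamma+\delta x,u)|$ lies in $[\rho/2,3\rho/2]$. Set
$$l(x)=\log(W^2L_\tau)(\hat\gamma+\delta x,u).$$
For $2\le k\le4$, the $k$th derivative in $x$ of $\log W^2$ is bounded by $C\varepsilon^k$, and that of $\log L_\tau$ by $C\delta^kZ$. Hence Lemma 2 applies. On this window, $-l''=j+O(\varepsilon^2)$ and $\varepsilon^2\le C\delta^2W^{-2}$. On $D_1$ we also have $-l''(0)\le\eta_0$, provided that $\eta_1$ and $\varepsilon_0$ are small.

Suppose instead that $\varepsilon>\varepsilon_0$, which includes the case $\rho=0$. Then $|W|\le C\delta$ whenever $|\gamma-\hat\gamma|\le\delta$, so $1_{\mathcal E}\le C\delta^2W^{-2}$.

The allocation, stopping and randomization mechanisms do not involve $\theta$. Thus $\tilde P$ has density $W^2L_\tau$ with respect to the product of $d\gamma\,du$ and a measure on the data. Integrating the preceding bounds over $u$ and the data, and using $G\ge\beta_0/2$, we obtain
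$$\beta\tilde P\{\mathcal E\cap(D_1\cup D_2)\}\le\tilde E(G;D_1\cup D_2)-\tfrac14\beta_0\tilde P(D_1)+C\delta^2.\tag{A.4}$$

*Step 3: large samples.* The stopped martingales $U_\tau$, $\sum_{N<i\le\tau}s^*(z_i,\theta)$, and $Z$ minus its compensator have second moments $O(N)$ under $\bar P$. By Chebyshev's inequality, outside an event $D_0$ of probability $O(\delta^2)$,
$$|j-\delta^2Q_\tau|\le1,\qquad\Big|\sum_{N<i\le\tau}s^*(z_i,\theta)\Big|\le N,\qquad Z\le C\tau+\eta_1N/2.$$
Put $R'=\sum_{N<i\le\tau}r_i$. On $D_3\setminus D_0$, the decomposition of the individual costs gives
$$\lambda Q_\tau+R'\ge c(\tau-N)-N\ge\lambda(\beta+1)N,$$
provided that $B_1$ is large. On this event, therefore, $\beta\le G+\delta^2R'/\lambda$.

Combine this bound with (A.3), (A.4) and $\tilde P(\mathcal E)\ge(1-\alpha)\bar\lambda$. The result is
$$\bar E(\lambda Q_\tau+R')\ge C_\alpha^2\bar\lambda N+cN\bar P(D_1)-C.\tag{A.5}$$

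If $\eta\le1$ is small, then $\{\tau<n\}\subset D_0\cup D_1$. Consequently
$$\bar ER_n\le\bar ER_{\tau\wedge n}+C\eta N\bar P(D_1)+C.$$
Decrease $\eta$ so that the middle term is at most the term $cN\bar P(D_1)$ in (A.5). Since $R_\tau\ge R_{\tau\wedge n}+R'$, the lemma follows from (A.1) and (A.5). ∎

The next lemma is a bound of the kind proved by Goldenshluger and Zeevi (2009, 2013), with the exact coefficient and a bounded remainder.

**Lemma 4.** *For every allocation rule and every $n\ge1$, we have $\bar ER_n\ge\bar\kappa\log n-C$, where $C$ does not depend on the rule or on $n$.*

**Proof of Lemma 4.** We first show that
$$\bar ER_n\le\sqrt n\quad\Longrightarrow\quad\bar Er_{n+1}\ge\bar\kappa/n-Cn^{-41/40}.\tag{A.6}$$
We may assume that $n$ is large. Put $\epsilon=n^{-1/40}$.

If $A_i\ne k(z_i,\theta)$, then either the gap at $z_i$ is at most $n^{-1/4}$, or $r_i\ge n^{-1/4}$. By Lemma 1(iii) and the hypothesis of (A.6), the expected number of such $i\le n$ is $O(n^{3/4})$. Comparison with the independent matrices $J_{k(z_i,\theta)}(z_i,\theta)$ gives $\bar E|I_n/n-M|\le Cn^{-1/4}$. Hence the event
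$$\mathcal G=\{|\varphi(\theta)|\ge\epsilon,\quad|U_n|\le\sqrt n/\epsilon,\quad|I_n/n-M|\le\epsilon^5\}$$
has probability $1-O(\epsilon^2)$.

On $\mathcal G$, uniformly for $|x|\le\epsilon^{-2}$,
$$\log\frac{(wL_n)(\theta+x/\sqrt n)}{(wL_n)(\theta)}=\frac{x'U_n}{\sqrt n}-\frac12x'Mx+O(\epsilon).$$
The log likelihood ratio is at most $-c\epsilon^{-4}$ on the boundary of this ball. By concavity, the same bound holds outside it. Since $w$ is bounded with compact support and $w(\theta)\ge\epsilon^2$, the posterior mass outside the ball is $O(\epsilon)$.

Put $t=\theta+M^{-1}U_n/n$. Let $\nu$ be the law of $t+X/\sqrt n$, where $X$ is $N(0,M^{-1})$ conditioned on $|X|\le1/\epsilon$. We have shown that, on $\mathcal G$, the posterior measure is at least $(1-C\epsilon)\nu$.

The next covariate is independent of the parameter and the data. The next assignment is independent of the parameter given the data and that covariate. On $\mathcal G$ it follows that
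$$\bar E(r_{n+1}\mid\mathcal F_n)\ge(1-C\epsilon)\,E_z\min_k\int(s^*-s_k)(z,\tilde\theta)\,\nu(d\tilde\theta).$$

The mean of $\nu$ is $t$. Hence the $\nu$-average of each difference $s_k-s_l$ is within $O(1/n)$ of its value at $t$. The minimizing treatment can therefore differ from $k(z,t)$ only on a set of probability $O(1/n)$, and on that set it gains $O(1/n)$. By Lemma 1(iii), the last expectation is
$$\int\ell(t,\tilde\theta)\,\nu(d\tilde\theta)+O(n^{-2})=\frac{\kappa(\theta)+O(\epsilon)}n.$$
Taking expectations over $\mathcal G$ proves (A.6).

Now let $n_1$ be the largest $i\le n$ with $\bar ER_i>\sqrt i$, and let $n_1=1$ if there is none. In both cases $\bar ER_{n_1}\ge\bar\kappa\log n_1-C$. Summing (A.6) over $n_1<i<n$ completes the proof. ∎

**Proof of Theorem 1.** By enlarging $C$, we may assume that $\eta N\ge2$. Part (i) follows from Lemmas 3 and 4. For (ii), continue after $\tau$ by equal randomization. The mean gap is bounded below on the support of $w$, so $\bar Er_i\ge c\pi_0$ for $i>n_0$. Lemma 3 gives the result. ∎

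### A.2 The upper bound

We write $X=O_*(x)$ if $(E_\theta|X|^q)^{1/q}\le C_qx$ for every $q\ge1$. All estimates below are uniform in the stated range of $\theta$ and in $C_\alpha^2N\le T\le2C_\alpha^2N$. In particular, their constants do not depend on $C_0$. We include $\zeta_i$ in $\mathcal F_i$. The following lemma is a form of Lindeberg's replacement argument.

**Lemma 5.** *Let $\omega_i=O_*(1)$ be martingale differences with conditional covariance $\Sigma+O_*(i^{-1/2})$, where $\Sigma$ is nonrandom and bounded. Let $B_i$ be nonrandom matrices with $|B_i|\le C\{1+\log(m/i)\}$, and put $X_j=T^{-1/2}\sum_{i\le j}B_i\omega_i$. Suppose that $F$ and its first three derivatives are polynomially bounded. Define $F_j(x)=EF(x+Z_j)$, where $Z_j$ is centered normal with covariance $T^{-1}\sum_{j<i\le m}B_i\Sigma B_i'$. Then*
$$E\{F(X_m)\mid\mathcal F_j\}=F_j(X_j)+O_*(T^{-1/2}),\qquad0\le j\le m.$$
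*In particular, $EF(X_m)=O(T^{-1/2})$ when $F$ is odd.*

**Proof of Lemma 5.** Burkholder's inequality gives $X_j=O_*(1)$. Also $F_{i-1}(x)=EF_i(x+T^{-1/2}B_iZ)$ with $Z\sim N(0,\Sigma)$. Expanding $F_i$ to second order at $X_{i-1}$ gives
$$E\{F_i(X_i)\mid\mathcal F_{i-1}\}-F_{i-1}(X_{i-1})=O_*\big(|B_i|^2i^{-1/2}T^{-1}+|B_i|^3T^{-3/2}\big).$$
These bounds sum to $O(T^{-1/2})$. ∎

**Proof of Theorem 2.**

*Step 1: the adaptive stage.* Each allocation rule used has mean information bounded below by a positive multiple of the identity. The values $v(\xi't_k)$, $t\in\Theta$, are bounded above and away from zero. By Azuma's inequality, except with probability $Ce^{-cn}$, the smallest eigenvalue of $I_n(t)$ is at least $cn$ for all $t\in\Theta$.

On that event, the first-order condition for a maximum over a convex set gives $cn|\hat\theta_n-\theta|^2\le U_n'(\hat\theta_n-\theta)$. Since $U_n=O_*(\sqrt n)$,
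$$\hat\theta_n-\theta=O_*(n^{-1/2})\qquad(\theta\in\Theta,\ n\le m).\tag{A.7}$$
The same argument applies under equal randomization. We can therefore choose $C_1$ so that the safeguard misses $\gamma$ with probability at most $\alpha_1=\Phi(-3C_\alpha)<\alpha/2$.

In Steps 1–5, let $\theta\in\Theta_2$. By Lemma 1(ii), for smooth functions $F_k$ there are a nonrandom value $\bar F$ and a nonrandom linear map $\mathcal L_F$ such that
$$E\{F_{A_{i+1}}(z_{i+1},\theta)\mid\mathcal F_i\}=\bar F+\mathcal L_F(\vartheta_i-\theta)+O(|\vartheta_i-\theta|^2).\tag{A.8}$$
Since $\vartheta_i-\theta=O_*(i^{-1/2})$, it follows that
$$\sum_{i\le n}F_{A_i}(z_i,\theta)=n\bar F+O_*(\sqrt n).\tag{A.9}$$
In particular, $I_n=nM+O_*(\sqrt n)$. The likelihood equation now gives
$$\hat\theta_i-\theta=\frac{M^{-1}U_i}i+O_*(i^{-1}),\qquad\vartheta_i-\theta=\frac{M^{-1}U_i}i+\frac{\sigma M^{-1/2}\zeta_i}{\sqrt i}+O_*(i^{-1}).\tag{A.10}$$

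We have $EU_iU_i'=EI_i=iM+O(\sqrt i)$. Lemma 1(iii) therefore gives $Er_{i+1}=(1+\sigma^2)\kappa/i+O(i^{-3/2})$, and hence
$$ER_m=(1+\sigma^2)\kappa\log N+O(1).\tag{A.11}$$

*Step 2: the final stage.* Until Step 6, we analyze the version of the procedure that runs the final stage whenever $t\in\Theta_3$. By (A.7), $t$ lies in any fixed small ball around $\theta$ except with probability smaller than every power of $1/T$. We disregard the exceptional event, which affects none of the estimates.

Put
$$e=t-\theta,\qquad u=U_m/\sqrt T,\qquad\Delta=(I_m-mM)/\sqrt T.$$
The symbols $p_1(u)$ and $p_2(u)$ denote linear and quadratic forms with bounded nonrandom coefficients, which may change between occurrences.

Taylor expansion in $t$, together with (A.9) and (A.10), gives
$$\hat Q=Q_m+\sqrt T\,p_1(u)+O_*(1),\qquad Q_m=am+O_*(\sqrt T).$$
Consequently, for any smooth $F$ with $F(\theta,\theta)=a(\theta)$,
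$$n_2F(t,\theta)=T-Q_m+\sqrt T\,p_1(u)+O_*(1).\tag{A.12}$$

Given $\mathcal F_m$, the summands in (4) are independent and identically distributed. Let $\mathcal M$, $\mathcal V$ and $\mathcal K$ be the conditional mean, variance and third cumulant of $T(\hat\gamma-\gamma)$. By (A.12) and Lemma 1(ii),
$$\mathcal V=T-Q_m+\sqrt T\,p_1(u)+O_*(1),\qquad\mathcal K=k_3T+O_*(\sqrt T),\tag{A.13}$$
where $k_3$ is bounded and nonrandom.

The mean of one summand is $-g(t)'M(t)e=-a(t)h'e$, plus a nonrandom quadratic form in $e$, plus $O(|e|^3)$. Since $n_2a(t)=T-\hat Q+O(1)$, this gives
$$\mathcal M=Q_mh'e+p_2(u)+O_*(T^{-1/2}).$$
Expanding the likelihood equation to second order and using (A.9), we also have
$$g'U_m=g'I_me+p_2(u)+O_*(T^{-1/2}).$$
Let $\Pi=\mathrm{Id}-gh'$, so that $\Pi g=0$ and $g'M\Pi=0$. Then $g'I_me=Q_mh'e+g'(I_m-mM)\Pi e$. Combining these identities yields
$$\mathcal M=g'U_m-\frac Tm\,g'\Delta\Pi M^{-1}u+p_2(u)+O_*(T^{-1/2}).\tag{A.14}$$

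*Step 3: the cost.* Apply (A.12) with $F(t,\theta)=E_z\,g(\theta)'J_{k(z,t)}(z,\theta)g(\theta)$. Since $Eu=0$, we obtain $EQ_\tau=T+O(1)$. The final stage adds $E\{n_2\ell(t,\theta)\}=O(1)$ to $ER_m$. By (A.1) and (A.11),
$$E_\theta\mathcal C=\lambda T+(1+\sigma^2)\kappa\log N+O(1).\tag{A.15}$$

*Step 4: conditional coverage.* We use the following form of the Edgeworth theorem (Petrov, 1975, Chapter VI). Consider a class of distributions with bounded fourth moments and variances bounded away from zero. Suppose that, outside each neighborhood of the origin, their characteristic functions are bounded in modulus by a common constant less than one. Then the one-term Edgeworth expansion for the distribution function of a standardized sum of $n$ independent copies has error $O(1/n)$, uniformly in the argument and over the class.

We verify these conditions for the summands in (4). Fix $t\in\Theta_3$ and take $k$ from (C3). Since $Mg=ah$, the block $g_k(t)$ is nonzero. The analytic function
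$$z\mapsto\xi'g_k(t)\{y-\mu(\xi't_k)\}$$
cannot be constant for two different values of $y$. Otherwise $\xi'g_k(t)$ would be a nonzero constant, and then $\xi't_k$ would be constant.

Hence, for some $y$ in the support of the response, one partial derivative of this function is nonzero at a point where $k$ alone has the largest index. The derivative stays away from zero for nearby $(z,y,t)$. By compactness, the law of a summand has a component with mass at least $c$, density at most $C$ and support in $[-C,C]$. This gives the required bounds on the variance and characteristic function. The fourth moments are bounded because $\psi$ is finite on $\mathbb R$.

For $y\le3/4$ and a standard normal variable $Z$, define
$$\Upsilon(x,y)=P\big(|x+\sqrt{1-y}\,Z|\le\delta\sqrt T\big).$$
This function has bounded derivatives of every order, is even in $x$, and satisfies $\Upsilon_y+\frac12\Upsilon_{xx}=0$. The choice of $m$ ensures that $Q_m,\hat Q\le T/2$. Also $\mathcal V\ge T/4$ when $t$ is near $\theta$. By the Edgeworth theorem, the conditional coverage is
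$$\Big(\Upsilon+\frac{\mathcal K}{6T^{3/2}}\Upsilon_{xxx}\Big)\Big(\frac{\mathcal M}{\sqrt T},\,1-\frac{\mathcal V}T\Big)+O(T^{-1}).$$

Put $y_0=am/T$. Substituting (A.13) and (A.14), we can write the conditional coverage as
$$\Upsilon(g'u,Q_m/T)+T^{-1/2}\Big\{F(u)-\frac Tm\,g'\Delta G(u)\Big\}+O_*(T^{-1}),\tag{A.16}$$
where, with all derivatives evaluated at $(g'u,y_0)$,
$$F(u)=p_2(u)\Upsilon_x-p_1(u)\Upsilon_y+\tfrac16k_3\Upsilon_{xxx},\qquad G(u)=\Upsilon_x\,\Pi M^{-1}u.$$
The function $F$ is odd and the function $G$ is even.

*Step 5: averaging over the adaptive stage.* We treat the three terms of (A.16) in turn.

(a) Put $x_i=g'U_i/\sqrt T$ and $y_i=Q_i/T$ for $i\ge1$, and start this process at $(0,0)$. Given the past, $z_i$ and $A_i$, the increment of $x_i$ has mean zero and variance equal to the increment of $y_i$. By Taylor expansion and the heat equation, the conditional mean of the $i$th increment of $\Upsilon$ along the process is
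$$\tfrac16T^{-3/2}\chi_i\Upsilon_{xxx}+O(T^{-2}).$$
Here the derivative is evaluated at the preceding point, and $\chi_i$ is the third moment of $g'(U_i-U_{i-1})$ given $\mathcal F_{i-1}$.

By (A.8), $\chi_i=\chi+O_*(i^{-1/2})$ with $\chi$ nonrandom. Replacing $\chi_i$ by $\chi$ changes the sum of the expected increments by $O(T^{-1})$.

The function $\Upsilon_{xxx}$ also satisfies the heat equation, and it vanishes at $(0,0)$. The same expansion applied to it shows that its expectation is $O(T^{-1/2})$ at every step up to $m$. Summing the increments of $\Upsilon$ therefore gives
$$E\Upsilon(g'u,Q_m/T)=\Upsilon(0,0)+O(T^{-1}).$$

(b) Lemma 5 gives $EF(u)=O(T^{-1/2})$.

(c) Let $\omega_i$ consist of $U_i-U_{i-1}$, the centered increment $I_i-E(I_i\mid\mathcal F_{i-1})$, and $\zeta_i$. By (A.8), these vectors satisfy the assumptions of Lemma 5. Substitute (A.10) into (A.8) for the information, sum over the subjects, and interchange the order of summation. This gives
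$$\Delta=\Delta_0+T^{-1/2}\sum_{i\le m}\rho_i,$$
where $\rho_i=O_*(1/i)$ is $\mathcal F_i$-measurable and $(u,\Delta_0)$ has the form $X_m$ of Lemma 5. The logarithmic bound on the coefficients comes from the sums $\sum_{i\le j<m}1/j$.

The function $(u,\Delta_0)\mapsto g'\Delta_0G(u)$ is odd. Its expectation is therefore $O(T^{-1/2})$.

To handle the $\rho_i$, let $X$ be centered normal with covariance proportional to $M$. The variables $\Pi M^{-1}X$ and $g'X$ are independent, because their covariance is proportional to $\Pi g=0$. Hence $EG(X)=0$. In the notation of Lemma 5, this says that $G_i(0)=0$, and so
$$E\{G(u)\mid\mathcal F_i\}=G_i(U_i/\sqrt T)+O_*(T^{-1/2})=O_*(\sqrt{i/T}).$$
The terms $\rho_i$ thus contribute at most $CT^{-1/2}\sum_{i\le m}i^{-1}\sqrt{i/T}=O(T^{-1/2})$. We conclude that $E\{g'\Delta G(u)\}=O(T^{-1/2})$.

Parts (a)–(c) show that, uniformly on $\Theta_2$,
$$P_\theta(|\hat\gamma-\gamma|\le\delta)=\Psi(\delta^2T)+O(\delta^2).\tag{A.17}$$

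*Step 6: conclusion.* Return to the procedure with the safeguard, and first let $\theta\in\Theta_2$. Outside the negligible event of Step 2, we have $\mathcal V\ge T/4$. The final stage would then miss $\gamma$ with conditional probability at least
$$2\Phi(-2\sqrt2\,C_\alpha)-O(T^{-1/2}),$$
which exceeds $\alpha_1$ for small $\delta$. Replacing the final stage by the safeguard can therefore only improve the conditional coverage. By (A.17) and the concavity of $\Psi$, the actual coverage is at least
$$1-\alpha+\Psi'(2C_\alpha^2)C_0\delta^2-C\delta^2.$$
Choose $C_0$ so that this is at least $1-\alpha$. Then choose $\delta_0$ small enough for the preceding estimates and for $C_0\delta_0^2\le C_\alpha^2$.

If $\theta\in\Theta\setminus\Theta_2$, then (A.7) shows that the safeguard is used with probability tending to one, uniformly. The miss probability is at most $\alpha_1+o(1)$, which is below $\alpha$ after decreasing $\delta_0$. For $\delta>\delta_0$, validity follows from the choice of $C_1$. The bound on $\tau$ holds by construction. This proves (i).

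For $\theta\in\Theta_0$, the probability of using the safeguard is smaller than every power of $\delta$. Hence (A.15) holds for the actual procedure, which proves (ii). ∎
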